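# Sharp sub-exponential rates for the greedy algorithm approximating Kolmogorov widths in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the greedy algorithm of the reduced basis method can converge for compact sets whose Kolmogorov widths satisfy $d_n\le e^{-cn^\alpha}$, $0<\alpha<1$. In a real infinite dimensional $L_p$ space, $1\le p\le\infty$, the worst error after $n$ steps is
$$\exp\Big(-cn^\alpha+(1+o(1))\sqrt{c\alpha\big(\tfrac\alpha2+2(1-\alpha)|\tfrac1p-\tfrac12|\big)\,n^\alpha\ln n}\Big).$$
So for $p\neq2$ it exceeds the worst error in Hilbert space by more than any power of $n$. In an arbitrary real infinite dimensional Banach space we bound the second term from both sides using the Euclidean distance of subspaces of dimension about $n^{1-\alpha}$. The two bounds agree when this distance is essentially unchanged in subspaces of finite codimension.

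*Keywords:* Greedy algorithm, Kolmogorov widths, Reduced basis method, Banach–Mazur distance

## 1. Introduction

Throughout, $X$ is a real infinite dimensional Banach space. Given a compact set $\mathcal F\subset X$, the greedy algorithm starts from $V_0=\{0\}$, picks a point $f_n\in\mathcal F$ farthest from $V_n$, and puts $V_{n+1}=V_n+\operatorname{span}\{f_n\}$. Ties may lead to several realisations. The errors of the algorithm and the Kolmogorov widths of $\mathcal F$ are
$$\sigma_n=\sigma_n(\mathcal F;X)=\operatorname{dist}(\mathcal F,V_n),\qquad d_n=d_n(\mathcal F;X)=\inf_{\dim Y\le n}\operatorname{dist}(\mathcal F,Y),\tag{1}$$
where $\operatorname{dist}(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|$.

The algorithm comes from the reduced basis method [11]. The sequences (1) were compared in Hilbert space in [3,1] and in Banach spaces in [4]. Wojtaszczyk [16] related this comparison to the geometry of the space. For $X=L_p$ and $\mu=|\frac1p-\frac12|$ he proved that $d_n\le Cn^{-s}$ with $s>\mu$ implies $\sigma_n\le C'n^{\mu-s}\ln^s(n+2)$, that always $\sigma_n\le Cn^\mu2^nd_n$, and that
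$$d_n\le Ce^{-cn^\alpha}\ \text{ for all }n\quad\Longrightarrow\quad\sigma_n\le C'n^\mu e^{-c_1n^\alpha},\tag{2}$$
with $c_1$ essentially equal to $c\alpha^\alpha(1+\alpha)^{-1-\alpha}$. In all three estimates the geometry contributes the factor $n^\mu$.

The logarithmic factor was later reduced by Nguyen [12], and estimates by entropy numbers are given in [10]. As for (2), Dusson, Marcati and Penka [5, Theorem 4.1 and Remark 4.4] obtain every $c_1<c/(1+\alpha)$ for a variant of the algorithm in Hilbert space. Gilles [7] gives related bounds for pivoted matrix factorisations by geometric means of singular values. The examples of [4,16] showing that geometry matters concern only power rates.

Our purpose is to find the sharp form of (2). For an increasing function $\varphi$ on $[0,\infty)$ let
$$\mathcal E_n(X,\varphi)=\sup\big\{\sigma_n(\mathcal F;X):\ d_m(\mathcal F;X)\le e^{-\varphi(m)}\text{ for all }m\ge0\big\},\tag{3}$$
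the supremum being taken over compact sets and all realisations. For $L_p$ our result reads as follows.

**Corollary 4.2.** *Let $X$ be an infinite dimensional $L_p$ space, $1\le p\le\infty$, and let $\mu=|\frac1p-\frac12|$. If $\varphi(t)=ct^\alpha$ with $c>0$ and $0<\alpha<1$, then*
$$\ln\mathcal E_n(X,\varphi)=-cn^\alpha+(1+o(1))\sqrt{c\alpha\big(\tfrac\alpha2+2(1-\alpha)\mu\big)\,n^\alpha\ln n}.$$
*A single compact set attains this asymptotics along a subsequence, for every realisation of the algorithm.*

Thus, for these $\alpha$, (2) is true for every $c_1<c$ and false for $c_1=c$, whatever power of $n$ is put in front. Moreover, in the sharp estimate the geometry costs much more than $n^\mu$: for $p\ne2$ the ratio $\mathcal E_n(L_p,\varphi)/\mathcal E_n(L_2,\varphi)$ grows faster than any power of $n$. The reason is that the Euclidean distance of subspaces of dimension about $n^{1-\alpha}$ can be lost many times in succession.

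The corollary follows from Theorems 2.3 and 3.3. They hold in every infinite dimensional space, for a class of regular rates which includes $e^{-c\ln^\beta n}$ with $\beta>2$ and $e^{-cn^\alpha}$ with $0<\alpha<2$. For $1\le\alpha<2$ the second term turns out to be the same in all spaces (Corollary 4.3).

The upper estimate builds on the triangular matrices and determinants of [1,4] and on the use of Euclidean norms and quotient spaces in [16]. Conjugation by a geometric diagonal matrix is a familiar device, see e.g. [13]. In the examples we force the order of selection by geometric weights, as in Kahan's matrix [8] and in [1]. The growth comes from a block bidiagonal structure, as in Wright's examples for Gaussian elimination [17]. The new points are to use a separate Euclidean norm for each short group of steps, and to show that the resulting losses really multiply.

We write $|\cdot|$ for the Euclidean norm, $a_1(M)\ge a_2(M)\ge\dots$ for the singular values of a matrix, and $d(\cdot,\cdot)$ for the Banach–Mazur distance. All subspaces are closed.

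## 2. Upper estimates

**Euclidean distance and determinants.** For a Banach space $Z$ let $\gamma_r(Z)$ be the supremum of $d(E,\ell_2^{\dim E})$ over subspaces $E\subset Z$ with $\dim E\le r$. As in [16], $\tilde\gamma_r(X)$ is the supremum of $\gamma_r(Z)$ over quotients $Z$ of $X$. We also put
$$\underline\gamma_r(X)=\inf\{\gamma_r(Y):\ Y\subset X,\ \operatorname{codim}Y<\infty\}.$$
By John's theorem, $1\le\underline\gamma_r\le\gamma_r\le\tilde\gamma_r\le\sqrt r$.

An *$s$-system* in $Z$ consists of vectors $y_1,\dots,y_s\in Z$ and functionals $\lambda_1,\dots,\lambda_s\in Z^*$, all of norm at most one. Its *determinant* is $|\det[\lambda_j(y_i)]|$. Let $\Gamma_r(Z)$ be the least $\Gamma$ such that, for all $s\le r$, every $s$-system has determinant at most $\Gamma^s$. This is a monotone version of the Grothendieck numbers. Comparisons like the next one are known (see [6,14], and [12] for their use in the present context). We include a proof.

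**Lemma 2.1.** *The number $\Gamma_r$ does not increase when we pass to a subspace or a quotient, and*
$$\Gamma_r(Z)\le\gamma_r(Z)\le e(1+\ln r)\Gamma_r(Z).$$
*In particular $\tilde\gamma_r(X)\le e(1+\ln r)\gamma_r(X)$.*

**Proof.** For the first claim, extend functionals or lift vectors. The left inequality is Hadamard's inequality in a Euclidean norm on $\operatorname{span}\{y_i\}$.

Let $E\subset Z$ with $\dim E\le r$. By the Lindenstrauss–Pełczyński criterion [15, Chapter 2], $d(E,\ell_2^{\dim E})$ is the least $C$ such that
$$\sum_j\Big\|\sum_iu_{ji}x_i\Big\|^2\le C^2\sum_i\|x_i\|^2$$
for all finite families $x_i\in E$ and all square matrices $[u_{ji}]$ of operator norm at most one. So it suffices to bound $\sum_la_l(M)$ for matrices $M=[\lambda_j(x_i)]$ with $\sum\|x_i\|^2\le1$ and $\sum\|\lambda_j\|^2\le1$.

Such a matrix has rank at most $r$. For $l\le r$, summing the squares of its minors of order $l$ gives
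$$a_l(M)^{2l}\le\sum_{|I|=|I'|=l}(\det M_{I,I'})^2\le\frac{\Gamma_r(Z)^{2l}}{(l!)^2}.$$
Hence $a_l(M)\le e\Gamma_r(Z)/l$, and we sum over $l\le r$. □

**A direct estimate.** The next inequality needs no assumption on the widths.

**Proposition 2.2.** *Let $r,k,n$ be integers with $1\le r\le k\le n/2$. Suppose that $\sigma_n>0$ and put $\Delta=\min\{n,\ln(\sigma_0/\sigma_n)\}$. Then, with an absolute constant $C$,*
$$\sigma_n\le(n+1)^{3/2}\Bigg(C\,\tilde\gamma_r(X)\sqrt{\frac kr+\frac{k\Delta}n}\Bigg)^{n/k}\Bigg(\prod_{m=n-k+1}^nd_m\Bigg)^{1/k}.\tag{4}$$

**Proof.** Write $\gamma=\tilde\gamma_r(X)$. Split $\{0,\dots,n\}$ into consecutive intervals $I_1,\dots,I_J$, beginning a new interval at $j$ whenever $r$ divides $j$ or $\lfloor\ln(\sigma_0/\sigma_j)\rfloor$ increases. With $n_t=\min I_t$ we have
$$|I_t|\le r,\qquad\sigma_j\ge\sigma_{n_t}/e\quad(j\in I_t),\qquad J\le2n/r+\Delta.$$

Choose functionals $\lambda_j$ of norm one which vanish on $V_j$ and satisfy $\lambda_j(f_j)=\sigma_j$. They are linearly independent, so the quotient $X/\bigcap_{j\in I_t}\ker\lambda_j$ has dimension $|I_t|$. Its distance from Euclidean space is at most $\gamma$. Composing the quotient map with a suitable isomorphism, we get $\Lambda_t:X\to\ell_2^{|I_t|}$ such that
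$$\max_{j\in I_t}|\lambda_j(x)|\le|\Lambda_tx|\le\gamma\operatorname{dist}(x,V_{n_t}),\qquad x\in X.\tag{5}$$
By the left inequality, the distance from $\Lambda_tf_j$ to $\Lambda_t(V_j)$ is at least $\sigma_j$ for $j\in I_t$. Therefore
$$\big|\det[\Lambda_tf_j]_{j\in I_t}\big|\ge\prod_{j\in I_t}\sigma_j.\tag{6}$$

Define $S:X\to\ell_2^{n+1}$ by
$$Sx=\big(e^{n_t/k}\sigma_{n_t}^{-1}\Lambda_tx\big)_{t=1}^J,$$
and let $M$ be the square matrix with rows $e^{-i/k}Sf_i$, $0\le i\le n$. It is block triangular, because $\Lambda_tf_i=0$ for $i<n_t$. Since $r\le k$, (6) gives
$$|\det M|\ge e^{-2(n+1)}.\tag{7}$$

By (5) and the greedy rule, $|\Lambda_tf_i|\le\gamma\sigma_{n_t}$ for all $i$. Summing the squares of the entries of $M$, we obtain
$$\sum_la_l(M)^2\le\gamma^2\sum_{t=1}^J\sum_{i\ge n_t}e^{-2(i-n_t)/k}\le2\gamma^2Jk.$$
As $n/2\le n+1-k\le n$, the inequality between the arithmetic and geometric means yields
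$$\prod_{l=1}^{n+1-k}a_l(M)\le\Big(8\gamma^2\Big(\frac kr+\frac{k\Delta}n\Big)\Big)^{n/2}.\tag{8}$$

Finally, $\|S\|\le e^{n/k}\gamma\sqrt J/\sigma_n\le e^{n/k}(n+1)/\sigma_n$. Replacing the $f_i$ by their best approximations from an $m$-dimensional subspace turns $M$ into a matrix of rank at most $m$. Hence
$$a_{m+1}(M)\le\sqrt{n+1}\,\|S\|\,d_m\le(n+1)^{3/2}e^{n/k}d_m/\sigma_n.$$
Multiply these inequalities for $n-k<m\le n$ by (8) and compare the result with (7). This gives (4). □

**Regular rates.** We call an increasing function $\varphi:[0,\infty)\to\mathbb R$ *admissible* if it has a positive continuous derivative for large arguments and, for some $0\le\alpha<2$,
$$\lim_{t\to\infty}\frac{\varphi'(ut)}{\varphi'(t)}=u^{\alpha-1}\quad(u>0),\qquad\lim_{t\to\infty}\frac{t\varphi'(t)}{\ln t}=\infty.\tag{9}$$
The first limit is then locally uniform in $u$, and $\varphi'(t)=t^{\alpha-1+o(1)}$; see [2, Chapter 1]. In particular the second condition is automatic for $\alpha>0$. We put
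$$\psi=\varphi'(n),\qquad H=H_n=\sqrt{n\psi\ln n},\qquad r_n=\lceil1/\psi\rceil,\qquad k_n=\sqrt{n/\psi},$$
and define $\theta_n$ and $\underline\theta_n$ by
$$n^{\theta_n}=\gamma_{r_n}(X)\sqrt{k_n/r_n},\qquad n^{\underline\theta_n}=\underline\gamma_{r_n}(X)\sqrt{k_n/r_n}.\tag{10}$$

Since $k_n/r_n\ge\frac12\min\{\sqrt{n\psi},\sqrt{n/\psi}\}$, it follows from (9) that
$$\ln n=o(H),\qquad r_n\ln n=o(H/\psi),\qquad H/\psi=k_n\sqrt{\ln n}=o(n).\tag{11}$$
Consequently $0\le\underline\theta_n\le\theta_n\le\frac12$ for large $n$. Local uniformity in (9) gives
$$\varphi(n)-\varphi(m)=\psi\,(n-m)+o(H)\quad\text{uniformly for }|n-m|\le3H/\psi.\tag{12}$$
It also shows that $\varphi'$ is comparable to $\psi$ on $[n/2,n]$. So there is $c_0>0$ such that, for large $n$,
$$\varphi(n)-\varphi(m)\ge c_0\psi\,(n-m),\qquad0\le m\le n.\tag{13}$$

**Theorem 2.3.** *For every $X$ and every admissible $\varphi$,*
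$$\ln\mathcal E_n(X,\varphi)\le-\varphi(n)+\big(\sqrt{2\theta_n}+o(1)\big)H_n.$$

**Proof.** Let $\mathcal F$ be as in (3). We may assume that $\sigma_n\ge e^{-\varphi(n)}$. Since $\sigma_0=d_0$, we get
$$\ln(\sigma_0/\sigma_n)\le\varphi(n)-\varphi(0)\le n^{\alpha+o(1)}=n^{1+o(1)}\psi.$$
Hence $\Delta/n\le n^{o(1)}\min\{1,\psi\}\le n^{o(1)}/r_n$.

Fix $0<\varepsilon<1$. Put $\xi=\sqrt{2\theta_n}+\varepsilon$, $r=r_n$ and $k=\lceil\xi H/\psi\rceil$. By (11), Proposition 2.2 applies for large $n$. By Lemma 2.1, the expression raised to the power $n/k$ in (4) is at most $n^{\theta_n+o(1)}$. Also $(n/k)\ln n\le H/\xi$. Taking logarithms in (4) and using (12), we obtain
$$\ln\sigma_n\le-\varphi(n)+\Big(\frac{\theta_n}\xi+\frac\xi2+o(1)\Big)H\le-\varphi(n)+\big(\sqrt{2\theta_n}+\varepsilon+o(1)\big)H.$$
The $o(1)$ terms do not depend on $\mathcal F$, and $\varepsilon$ is arbitrary. □

**Remark 2.4.** Theorem 2.3 also holds for the weak greedy algorithm, which only requires $\operatorname{dist}(f_j,V_j)\ge\omega\sigma_j$ for a fixed $\omega\in(0,1]$. The right side of (7) is multiplied by $\omega^{n+1}$, and this affects only $C$ in (4).

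## 3. Examples

**Two bases.** The building block is a pair of bounded bases of one subspace. The greedy algorithm makes no progress on the first basis, and the second spans a much larger volume. In $\ell_p^r$, with $r$ a power of two, one can use the unit vectors and the normalised Walsh vectors, in this order for $p\ge2$ and in the opposite order for $p\le2$. The following lemma finds such pairs in any space.

**Lemma 3.1.** *Let $R\ge1$ be an integer and let $g=\inf\{\Gamma_R(Y):Y\subset X,\ \operatorname{codim}Y<\infty\}$. There is an integer $r\in(R/2,R]$ with the following property. For every finite dimensional $V\subset X$ there are $x_1,\dots,x_r\in X$ and an $r\times r$ matrix $A$ such that, with $y_i=\sum_jA_{ij}x_j$,*

(i) *$\|x_i\|\le3$ and $\|y_i\|\le1$;*

(ii) *$\operatorname{dist}(x_i,V)=\operatorname{dist}(x_i,V+\operatorname{span}\{x_j:j\ne i\})=1$;*

(iii) *$|\det A|\ge(g/6)^r$, and every minor of $A$ of order $l$ is at most $(2g)^l$ in absolute value.*

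**Proof.** There is one $s\le R$ such that every subspace of finite codimension has an $s$-system with determinant at least $(g/2)^s$. Otherwise we could pick an exceptional subspace for each $s\le R$, and their intersection $Y$ would satisfy $\Gamma_R(Y)\le g/2$.

Let $r$ be the largest multiple of $s$ not exceeding $R$. Then every subspace $Y$ of finite codimension has an $r$-system with determinant at least $(g/2)^r$. Indeed, choose $r/s$ such $s$-systems one after another, each in the common kernel of the functionals chosen before, and extend the functionals to $Y$ at each step. The resulting matrix is block triangular.

Fix $X_0$ of finite codimension with $\Gamma_R(X_0)\le2g$. Given $V$, choose finitely many functionals of norm one whose largest absolute value at any $v\in V$ is at least $\|v\|/2$. Let $Y$ be their common kernel in $X_0$. For $y\in Y$ and $v\in V$ we have $\|v\|\le2\|y+v\|$. So $\|y\|_\sim=\operatorname{dist}(y,V)$ satisfies
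$$\|y\|_\sim\le\|y\|\le3\|y\|_\sim,\qquad y\in Y.\tag{14}$$

Take an $r$-system $(y_i),(\lambda_j')$ in $Y$ with determinant at least $(g/2)^r$, and let $E=\operatorname{span}\{y_i\}$. Choose $\lambda_1,\dots,\lambda_r$ in the dual unit ball of $(E,\|\cdot\|_\sim)$ so as to maximise $|\det A|$, where $A_{ij}=\lambda_j(y_i)$. By (14) the functionals $\lambda'_j/3$ belong to this ball, so $|\det A|\ge(g/6)^r$. The $\lambda_j$ also have norm at most one on $(E,\|\cdot\|)\subset X_0$, which gives the bound for the minors.

Let $(x_j)$ be the basis of $E$ dual to $(\lambda_j)$, so that $y_i=\sum_jA_{ij}x_j$. We finish with Auerbach's argument. Replacing $\lambda_j$ by a functional $\lambda$ multiplies $\det A$ by $\lambda(x_j)$. Maximality therefore gives $\|x_j\|_\sim\le1$. On the other hand $\|x_j+z\|_\sim\ge\lambda_j(x_j+z)=1$ for every $z$ in the span of the other $x_i$. This proves (ii), and (i) follows from (14). □

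**Chains.** We now link many such pairs. The algorithm *started from $V$* means the greedy algorithm with $V$ in place of $V_0$.

**Proposition 3.2.** *Let $r$ and $g$ be as in Lemma 3.1. Let $V\subset X$ be finite dimensional, let $J\ge1$ be an integer and let $\delta>0$. Put $D=\dim V+Jr$. There is a set $\mathcal K$ of $Jr$ vectors, each of norm at most $8^J\delta$, with the following properties.*

(a) *Every realisation of the algorithm for $\mathcal K$ started from $V$ selects all elements of $\mathcal K$, each at distance at least $\delta$ from the current space.*

(b) *For $0\le j\le J$ there is a subspace $U\supset V$ of dimension $D-jr$ with $\operatorname{dist}(\mathcal K,U)\le8^j\delta$.*

*Suppose in addition that $T,q,B$ are positive integers such that*
$$q\sum_{l=1}^T(lB+1)\le J,\qquad G:=\tfrac14\,24^{-T}g\sqrt q\ge1.\tag{15}$$
*Then $\mathcal K$ can be chosen so that also the following holds.*

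(c) *For $1\le j\le T$ there is a subspace $U\supset V$ of dimension at most $D-(1-\frac1T)jqr$ with*
$$\operatorname{dist}(\mathcal K,U)\le3\sqrt{qr}\;8^{Tq}\,G^{-(T-j+1)B}\,\delta.$$

**Proof.** Put $U_0=V$. For $t=1,\dots,J$ apply Lemma 3.1 to $U_{t-1}$ to obtain $x_{t,i}$, $y_{t,i}$ and $A_t$, and let $U_t=U_{t-1}+\operatorname{span}\{x_{t,i}\}_{i\le r}$. We call $t$ a *level* and give it the weight $w_t=8^{J-t}\delta$.

A *block* is a set of $q$ consecutive levels. Under (15) we can form $T$ *chains* of blocks, all blocks being disjoint, so that:

- the $l$-th chain is an increasing sequence of $lB+1$ blocks;
- the final blocks of the chains fill the last $Tq$ levels.

If only (a) and (b) are required, we form no chains.

Let $W$ be the $q\times q$ matrix with entries $W_{uv}=\cos\frac{2\pi uv}q+\sin\frac{2\pi uv}q$. Then $WW^\top=qI$ and $|W_{uv}|\le\sqrt2$. Suppose that $t$ is the $u$-th level of a block which is not the first in its chain. Let $t_1<\dots<t_q$ be the levels of the preceding block of that chain, and put
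$$f_{t,i}=w_tx_{t,i}-\frac14\sum_{v=1}^qW_{uv}\,w_{t_v}y_{t_v,i},\qquad1\le i\le r.\tag{16}$$
For all other levels put $f_{t,i}=w_tx_{t,i}$. Let $\mathcal K$ consist of all the $f_{t,i}$. Their norms are at most $4w_1\le8^J\delta$.

*Proof of (a) and (b).* Since $f_{t,i}-w_tx_{t,i}\in U_{t-1}$, the space $V$ and the vectors of the first $t$ levels span $U_t$. By Lemma 3.1(ii), $f_{t,i}$ has distance exactly $w_t$ from $U_{t-1}$. This remains true when we add to $U_{t-1}$ any of the other vectors of level $t$. For $t'>t$, on the other hand,
$$\operatorname{dist}(f_{t',i},U_{t-1})\le3w_{t'}+\frac{\sqrt2}4\sum_{v\ge t}w_v\le\Big(\frac38+\frac{2\sqrt2}7\Big)w_t<w_t.$$
So the algorithm exhausts the levels in their natural order, which proves (a). For (b) take $U=U_{J-j}$.

*Proof of (c).* Put $\kappa=qr$ and $G_0=g\sqrt q/4$. Consider one chain, with blocks numbered $0,\dots,L$. Let $\mathbf x_b$ and $\mathbf f_b$ be the columns formed by the $\kappa$ vectors $w_tx_{t,i}$, respectively $f_{t,i}$, of block $b$. Then (16) says that
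$$\mathbf f_0=\mathbf x_0,\qquad\mathbf f_b=\mathbf x_b-M_b\mathbf x_{b-1},\qquad M_b=\tfrac14(W\otimes I_r)\operatorname{diag}(A_{t_1},\dots,A_{t_q}),\tag{17}$$
where $t_1,\dots,t_q$ are the levels of block $b-1$.

The minors of order $s$ of the block diagonal matrix in (17) are bounded by $(2g)^s$. So its $s$-th exterior power has operator norm at most $\binom\kappa s(2g)^s\le4^\kappa g^s$. Since $W/\sqrt q$ is orthogonal,
$$\|\wedge^sM_b\|\le4^\kappa G_0^s,\qquad|\det M_b|\ge6^{-\kappa}G_0^\kappa.$$
Let $P=M_L\cdots M_1$ and $s=\lfloor(1-\frac1T)\kappa\rfloor$. Exterior powers are multiplicative, so
$$a_{s+1}(P)^{\kappa-s}\ge\prod_{i>s}a_i(P)=\frac{|\det P|}{\|\wedge^sP\|}\ge\big(24^{-\kappa}G_0^{\kappa-s}\big)^L.$$
As $\kappa-s\ge\kappa/T$, we conclude that
$$a_{s+1}(P)\ge G^L.\tag{18}$$

Write a singular value decomposition $P=\sum_ia_i(P)u_iv_i^\top$. Let $Z$ be the span of the entries of $\mathbf f_1,\dots,\mathbf f_L$ and of the vectors $v_i^\top\mathbf f_0$ with $i>s+1$. There are fewer than $\kappa/T$ vectors of the latter kind. By (17), $\mathbf x_L\equiv P\mathbf f_0$ entrywise modulo $Z$. Hence
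$$\mathbf f_0=\sum_iv_iv_i^\top\mathbf f_0\equiv\Big(\sum_{i\le s+1}a_i(P)^{-1}v_iu_i^\top\Big)\mathbf x_L\pmod Z.$$
By (18), each row of the matrix in brackets has $\ell_1$ norm at most $\sqrt\kappa\,G^{-L}$. The entries of $\mathbf x_L$ have norm at most $3\cdot8^{Tq}\delta$. So every entry of $\mathbf f_0$ lies within $3\sqrt\kappa\,8^{Tq}G^{-L}\delta$ of $Z$.

We do this for the $j$ longest chains, for which $L\ge(T-j+1)B$. Let $U$ be spanned by $V$, by their spaces $Z$, and by all elements of $\mathcal K$ outside these chains. Then $U$ satisfies (c). □

**Choice of the parameters.** The chains have different lengths so that the accuracy in (c) follows the prescribed decay of the widths.

**Theorem 3.3.** *For every infinite dimensional $X$ and every admissible $\varphi$,*
$$\ln\mathcal E_n(X,\varphi)\ge-\varphi(n)+\big(\sqrt{2\underline\theta_n}-o(1)\big)H_n.$$
*Moreover, there is a compact set $\mathcal F\subset X$ with $d_m(\mathcal F;X)\le e^{-\varphi(m)}$ for all $m\ge0$ such that $\ln\sigma_n(\mathcal F;X)$ satisfies the same lower bound along a subsequence, for every realisation.*

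**Proof.** Fix a finite dimensional $V\subset X$ and an integer $T\ge3$, and let $n$ be large. Put
$$\varepsilon=1/T,\qquad\xi=\sqrt{2\underline\theta_n}\in[0,1],\qquad\delta=\exp\big(-\varphi(n)+(\xi-3\varepsilon)H\big).$$
Apply Lemma 3.1 with $R=r_n\lceil\ln n\rceil$. By (11) and Lemma 2.1,
$$r\psi\to\infty,\qquad r\psi=o(H),\qquad g\ge\frac{\underline\gamma_{r_n}(X)}{e(1+\ln n)}.\tag{19}$$
Choose $J$ so that $D=\dim V+Jr$ satisfies $n<D\le n+r$.

If $\xi\le2\varepsilon$ we use Proposition 3.2 without chains. If $\xi>2\varepsilon$ we take
$$q=\Big\lceil\frac{\varepsilon\xi H}{r\psi}\Big\rceil,\qquad B=\Big\lfloor\frac{2(1-\varepsilon)n}{T(T+1)qr}\Big\rfloor.$$
By (11) and (19) we have $qr\psi=(1+o(1))\varepsilon\xi H$, $q=o(H)$, $qr=o(n)$ and $B\to\infty$. Therefore
$$qr\sum_{l=1}^T(lB+1)\le(1-\varepsilon)n+o(n)\le Jr.$$
Also $q=n^{o(1)}k_n/r_n$, so (10) and (19) give $\ln G\ge(\xi^2/2-o(1))\ln n$. Thus (15) holds. Since $n\psi\ln n=H^2$, we get for large $n$
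$$B\ln G\ge(1-o(1))\frac{1-\varepsilon}{T+1}\,\xi H\ge(1-2\varepsilon)\,\varepsilon\xi H.\tag{20}$$

Let $\mathcal K$ be the resulting set. We claim that, for large $n$,
$$\text{for every }m\ge\dim V\text{ there is }U\supset V\text{ with }\dim U\le m\text{ and }\operatorname{dist}(\mathcal K,U)\le e^{-\varphi(m)}.\tag{21}$$
For $m\ge D$ take $U=V+\operatorname{span}\mathcal K$. For $m<D$ write $D-m=\eta H/\psi$ with $\eta>0$. By (12) and (19),
$$\varphi(n)-\varphi(m)=(\eta+o(1))H\quad\text{uniformly for }\eta\le2.\tag{22}$$
We distinguish two cases. All $o(1)$ terms are uniform in $m$.

*Case $\eta\ge\xi-2\varepsilon$.* Use (b) with $j=\lceil(D-m)/r\rceil\le J$. Since $r\psi\to\infty$, we have $j=o((1+\eta)H)$. Hence
$$\ln\operatorname{dist}(\mathcal K,U)\le-\varphi(n)+\big(\xi-3\varepsilon+o(1+\eta)\big)H.$$
For $\eta\le2$ this is at most $-\varphi(m)$ by (22). For $\eta>2$, monotonicity and (12) give $\varphi(n)-\varphi(m)\ge(2-o(1))H$, while (13) gives $\varphi(n)-\varphi(m)\ge c_0\eta H/2$. Averaging, we get
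$$\varphi(n)-\varphi(m)\ge\big(1-o(1)+c_0\eta/4\big)H,$$
which suffices because $\xi\le1$.

*Case $\eta<\xi-2\varepsilon$.* Now $\xi>2\varepsilon$, so (c) is available. Put
$$j=\Big\lceil\frac{\eta}{(1-\varepsilon)\varepsilon\xi}\Big\rceil.$$
As $0<\eta<(1-\varepsilon)\xi$, we have $1\le j\le T$. The space $U$ from (c) has dimension at most $D-\eta H/\psi=m$. By (20),
$$(T-j+1)B\ln G\ge(1-2\varepsilon)\Big(\xi-\frac\eta{1-\varepsilon}\Big)H\ge(\xi-2\varepsilon-\eta)H.$$
The factor $3\sqrt{qr}\,8^{Tq}$ is $e^{o(H)}$. Hence, by (22),
$$\ln\operatorname{dist}(\mathcal K,U)\le-\varphi(n)+(\eta-\varepsilon+o(1))H\le-\varphi(m).$$
This proves (21).

Take $V=\{0\}$. By (21), $\mathcal K$ is one of the sets in (3). By (a) and $D>n$ we have $\sigma_n(\mathcal K;X)\ge\delta$. Since $T$ is arbitrary, the first assertion follows.

For the second assertion, note that $J+H=o(n\psi)$, while $\varphi(n)-\varphi(0)\ge c_0n\psi\to\infty$. So for fixed $V$ and $T$ the bound $8^J\delta$ for the norms in $\mathcal K$ tends to zero as $n\to\infty$.

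We construct sets $\mathcal K_1,\mathcal K_2,\dots$ inductively. At stage $\nu$ we take $T=\nu+2$ and let $V$ be the span of the earlier sets. Denote the corresponding parameters by $n_\nu,D_\nu,\delta_\nu$, and put $D_0=0$. For $\nu\ge2$ we choose $n_\nu>D_{\nu-1}$ so large that (21) holds and all elements of $\mathcal K_\nu$ have norm less than
$$\min\{\delta_1,\dots,\delta_{\nu-1},\ e^{-\varphi(D_{\nu-1})},\ 1/\nu\}.$$
Then $\mathcal F=\{0\}\cup\bigcup_\nu\mathcal K_\nu$ is compact. By (a), every realisation exhausts $\mathcal K_1,\mathcal K_2,\dots$ in turn, so $\sigma_{n_\nu}(\mathcal F;X)\ge\delta_\nu$.

Finally let $D_{\nu-1}\le m<D_\nu$. The space given by (21) at stage $\nu$ contains the earlier sets and approximates $\mathcal K_\nu$ within $e^{-\varphi(m)}$. The elements of the later sets have norm below $e^{-\varphi(m)}$. Hence $d_m(\mathcal F;X)\le e^{-\varphi(m)}$. □

## 4. Estimates for $L_p$ and other spaces

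Suppose that $\gamma_r(X)\le r^{o(1)}\underline\gamma_r(X)$ as $r\to\infty$. Then $\theta_n-\underline\theta_n\to0$, and Theorems 2.3 and 3.3 match.

**Theorem 4.1.** *If $\gamma_r(X)\le r^{o(1)}\underline\gamma_r(X)$ and $\varphi$ is admissible, then*
$$\ln\mathcal E_n(X,\varphi)=-\varphi(n)+\big(\sqrt{2\theta_n}+o(1)\big)H_n.$$
*In particular, for $\varphi(t)=ct^\alpha$ with $0<\alpha<1$ we have $r_n=\lceil n^{1-\alpha}/(c\alpha)\rceil$ and*
$$\ln\mathcal E_n(X,\varphi)=-cn^\alpha+(1+o(1))\sqrt{2c\alpha\,n^\alpha\ln\big(n^{\alpha/4}\gamma_{r_n}(X)\big)}.\tag{23}$$

No regularity of the sequence $\gamma_r(X)$ is required here. The hypothesis holds, for instance, for $X=\ell_p(Z)$ with $1\le p\le\infty$ and an arbitrary nonzero Banach space $Z$. Indeed, identify $X$ with $\ell_p(X)$, and let $E$ be a finite dimensional subspace and $Y$ a subspace of finite codimension. For a unit vector $b\in\ell_p$ the map $x\mapsto(b_jx)_j$ is an isometry. It sends $E$ into $Y$ as soon as $b$ satisfies finitely many homogeneous linear equations. So $\underline\gamma_r(X)=\gamma_r(X)$.

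**Corollary 4.2.** *Let $X$ be an infinite dimensional $L_p$ space, $1\le p\le\infty$, and let $\mu=|\frac1p-\frac12|$. If $\varphi(t)=ct^\alpha$ with $c>0$ and $0<\alpha<1$, then*
$$\ln\mathcal E_n(X,\varphi)=-cn^\alpha+(1+o(1))\sqrt{c\alpha\big(\tfrac\alpha2+2(1-\alpha)\mu\big)\,n^\alpha\ln n}.$$
*A single compact set attains this asymptotics along a subsequence, for every realisation of the algorithm.*

**Proof.** We have $\gamma_r(X)\le r^\mu$ by Lewis' theorem [9], or by John's theorem if $p\in\{1,\infty\}$. A subspace of codimension $N$ contains a nonzero combination of any $N+1$ disjointly supported nonzero functions. So it contains an isometric copy of $\ell_p^r$, and $d(\ell_p^r,\ell_2^r)=r^\mu$. Thus $\underline\gamma_r(X)=\gamma_r(X)=r^\mu$, and we apply (23) and Theorem 3.3. □

For exponential and faster rates $r_n$ is bounded, and the geometry disappears from (10).

**Corollary 4.3.** *If $\varphi(t)=ct^\alpha$ with $c>0$ and $1\le\alpha<2$, then in every infinite dimensional space $X$*
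$$\ln\mathcal E_n(X,\varphi)=-cn^\alpha+(1+o(1))\sqrt{c\alpha\big(1-\tfrac\alpha2\big)\,n^\alpha\ln n}.$$

**Proof.** Both $\theta_n$ and $\underline\theta_n$ tend to $(2-\alpha)/4$. □

**Remark 4.4.** We can locate the rate at which the loss in $L_p$ ceases to be polynomial. Let $\varphi(t)=c\ln^\beta(1+t)$. For $\beta>2$, Theorem 4.1 gives
$$\ln\mathcal E_n(L_p,\varphi)=-\varphi(n)+\big(\sqrt{2c\beta\mu}+o(1)\big)\ln^{\beta/2}n.$$
So for $p\ne2$ the loss $e^{\varphi(n)}\mathcal E_n$ exceeds every power of $n$. On the other hand, (4) with $r=1$ and $k=\lfloor n/2\rfloor$ gives $\sigma_n\le Cn^3d_{\lceil n/2\rceil}$ for $n\ge2$. Hence for $0<\beta\le2$ the loss is at most polynomial in every space.

**Remark 4.5.** Our results do not determine the exponent of this polynomial loss, and in particular they do not settle the case of power rates. They also leave a gap in spaces where $\gamma_r/\underline\gamma_r$ is as large as a power of $r$ along some subsequence.
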